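# Maximum clustering with given cluster sizes: an approximation scheme for minor-free metrics and a dichotomy for additive classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a finite metric space and integers $c_1,\dots,c_p$, we seek disjoint clusters of these sizes that maximize the sum of the distances inside the clusters. Hassin and Rubinstein gave an algorithm whose ratio tends to $\frac12$ as the smallest size $k$ grows. We identify one configuration whose absence yields a better ratio, for any number of clusters. This gives a randomized polynomial-time approximation scheme, for all cluster sizes, in graph metrics excluding a fixed minor and in metrics of bounded doubling dimension. It also gives the ratio $1-\frac1k-\varepsilon$ in metrics of negative type. For every class of metrics closed under sums, scaling, subspaces and repetition of points, we determine the unavoidable loss for large clusters up to an absolute constant factor, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. On such a class, ratios tending to 1 are attainable if and only if all its metrics are of negative type.

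*Keywords:* Approximation algorithms; Maximum weight clustering; Negative type; Minor-free metrics

## 1. Introduction

An instance of the METRIC MAXIMUM CLUSTERING PROBLEM WITH GIVEN CLUSTER SIZES consists of a set $V$ of $n$ points, a metric $d$ on $V$, and integers $c_1,\dots,c_p$ whose sum is at most $n$. Distinct points may be at distance zero, and $p$ is part of the input. Let $W(C)$ be the sum of the distances over the ordered pairs of a set $C$. We seek disjoint sets $C_i$ with $|C_i|=c_i$ that maximize $\sum_iW(C_i)$, and denote the maximum by $opt$. Clusters of size one contribute nothing, so we assume that the smallest size $k$ is at least 2.

Feo and Khellaf [9] obtained the asymptotic ratio $\frac12$ for equal sizes. Hassin and Rubinstein [12] obtained $\frac12-\frac3k$ for arbitrary sizes, and the lower-order term was improved in [6]. If the planted clique problem is hard, no constant above $\frac12$ is possible for general metrics, even when $p=1$ [2]. For $p=1$, approximation schemes are known for metrics of negative type [5] and for doubling metrics [4]. With many clusters there is a further difficulty, since the clusters compete for the same points.

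We show that this competition can be resolved whenever a certain configuration is absent. For sequences $S,T\in V^m$, in which points may repeat, let
$$\tau(S,T)=\frac1{m(m-1)}\sum_{a\ne a'}d(S_a,T_{a'}).$$
An *$(m,M,b)$-obstruction* consists of sequences $T^1,\dots,T^M\in V^m$ such that
$$\min_i\tau(T^i,T^i)>b\max_{i\ne j}\tau(T^i,T^j).$$
Informally, these are $M$ small clusters that lose a factor of $b$ when their members are recombined.

Our main result, Theorem 1, is a randomized $(\frac1b-\varepsilon)$-approximation for instances with $k\ge m$ and no $(m,M,b)$-obstruction. It runs in polynomial time for fixed $m,M,\varepsilon$. Together with a hardness result, it has the following consequences.

- There is a randomized approximation scheme for arbitrary sizes in planar metrics, in graph metrics excluding any fixed minor, and in metrics of bounded doubling dimension.
- The ratio $1-\frac1k-\varepsilon$ is attainable in metrics of negative type. These include $\ell_1$ and $\ell_2$ in every dimension.
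- Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and consider a class closed under sums, scaling, subspaces and repetition of points. Its obstructions determine the best possible loss for large clusters up to an absolute constant factor. This loss is zero exactly when the class is of negative type.
- Under the same assumption, ratios tending to 1 with $k$ are attainable in $\ell_\alpha$ of unbounded dimension exactly when $\alpha\le2$.

The exponent of the running time is very large, and we do not determine the exact threshold of each class.

The algorithm keeps adding reference points until a forbidden configuration would appear. This idea was used for domination problems in [8] and for center-based clustering in [1]. We combine it with a linear program in the style of Sherali and Adams [16]. Separate treatment of distant points is also familiar in metric problems [4,10].

We begin with two reductions. Fix $0<\varepsilon<\frac1{10}$. To *guess* means to try all possibilities and keep the best final solution.

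First, take the smallest size $c$, reduce all sizes in $[c,(1+\varepsilon)c)$ to $c$, and repeat with the remaining sizes. Passing to random subsets of the optimal clusters shows that at least $(1-3\varepsilon)opt$ is retained. The original sizes can be restored at the end by adding arbitrary points. We now have $O(\varepsilon^{-1}\log n)$ *classes*. With a change of notation, class $j$ has $q_j$ clusters of size $c_j$, and thus $n_j=q_jc_j$ *slots*. The sizes of different classes differ by a factor of at least $1+\varepsilon$.

Second, let $n_0$ be a constant, to be specified in Section 2. The classes with $n_j<n_0$ have fewer than $n_0^2$ slots in total. We guess their optimal clusters and remove them from the instance. From now on $n_j\ge n_0$ for all $j$, and $V$, $n$ and $opt$ refer to the reduced instance.

Let $z\in V$ minimize $\sum_ud(u,z)$, and put $r(u)=d(u,z)$. Let $r_1\ge\dots\ge r_n$ be these radii in sorted order. Give each slot the size of its cluster, and let $s_1\ge\dots\ge s_n$ be the slot sizes, padded with fictitious slots of size zero. Define $U=\sum_ts_tr_t$. The triangle inequality gives $opt\le2U$, so we may assume $U>0$.

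**Lemma 1.** $U\le16\,opt$.

**Proof.** Let $\bar r$ be the average radius. The average distance from a point $u$ to $V$ is at least $\bar r$, by the choice of $z$, and at least $r(u)-\bar r$. Hence it is at least $r(u)/2$.

Put the point of radius $r_t$ in slot $t$. Mark each slot independently with probability $\frac12$, and randomly permute the points in the marked slots. Suppose that $t$ is unmarked and $t'$ is marked. Every point other than the one in slot $t$ then lands in $t'$ with probability at least $\frac1{2n}$. The expected distance between the two slots is therefore at least $r_t/4$.

Unconditionally, the expected distance is at least $(r_t+r_{t'})/16$. Summing over the ordered pairs in each cluster, and using $s_t-1\ge s_t/2$ for real slots, gives an expected value of at least $U/16$. □

For $0<\gamma\le1$, define
$$D_j=2r_{\lceil\gamma n_j\rceil},\qquad \Lambda=\sum_jc_jn_jD_j.$$
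Let $h_0=\lceil\log_2(1/\varepsilon)\rceil$ and $H=\lceil128/\varepsilon^2\rceil$. Among the numbers $2^{-h}$ with $h_0\le h<h_0+H$, choose $\gamma$ to minimize $\gamma\Lambda$. Note that $\gamma\le\varepsilon$.

**Lemma 2.** $\gamma\Lambda\le\varepsilon\,opt$.

**Proof.** Since the radii are sorted, $x\,r_{\lceil x\rceil}\le2\int_{x/2}^xr_{\lceil y\rceil}\,dy$. The sum of $\gamma\Lambda$ over $\gamma=1,\frac12,\frac14,\dots$ is thus at most
$$4\sum_jc_j\sum_{t\le n_j}r_t=4\sum_tr_t\sum_{j:\,n_j\ge t}c_j.$$
If $n_j\ge t$ then $c_j\le s_t$. The sizes are geometrically separated, so the last inner sum is at most $2s_t/\varepsilon$. By Lemma 1 the total is at most $128\,opt/\varepsilon$. We chose the smallest of $H$ of its terms. □

## 2. The algorithm

Fix integers $m,M\ge2$, suppose that $k\ge m$, and set
$$\delta=\frac1{m2^{h_0+H}},\qquad L=\frac{2M}{\delta^2}.$$
These constants do not depend on the instance, and $m\delta\le\gamma$. By Lemma 2, we can afford errors of order $\gamma\Lambda$.

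A point is *far* for class $j$ if its radius exceeds $D_j/2$. There are fewer than $\gamma n_j$ such points. Let $X_j$ be obtained from $V$ by replacing each of them with its own *dummy*, located at $z$ and available only to class $j$. The diameter of $X_j$ is at most $D_j$.

Fix an optimal solution. In each of its clusters, replace the points that are far for its class by their dummies, and call the resulting clusters $O_i$. Let $\lambda^*$ be the sum of $2(c_j-1)r(u)$ over the replaced points $u$, where $j$ is the class that uses $u$. The triangle and rearrangement inequalities give
$$opt\le\sum_iW(O_i)+\lambda^*,\qquad \lambda^*\le2U.\tag{1}$$
We guess the largest multiple $\lambda$ of $\varepsilon U/16$ that does not exceed $\lambda^*$. By Lemma 1, $\lambda\ge\lambda^*-\varepsilon\,opt$.

Algorithm *Probe* is given in Fig. 1. It maintains a coarse description of the clusters $O_i$ and refines it in $L$ rounds. Some of their points are discarded along the way, and the others are called *live*.

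The description of class $j$ is a list of *groups*. A group $g$ consists of a partition of $X_j$ into *cells*, a number $q_g$, and a number $n_{g,P}$ for each cell $P$. It stands for $q_g$ of the clusters $O_i$, each having exactly $n_{g,P}$ live points in $P$. The algorithm knows the cells and the numbers, but not the clusters. Initially all points are live, and each class has one group with one cell.

An *anchor* is a sequence of $m$ distinct points of one cluster $O_i$. It is live if all its points are live. Its *pattern* is the sequence of their cells in the cluster's group. An anchor $S$ of class $j$ has weight
$$\nu_S=\nu_j=\frac{(c_j-m)!}{(c_j-2)!}.$$
The anchors of $O_i$ with two given points in two given positions have total weight 1. Hence all its anchors have total weight $c_j(c_j-1)$, and
$$W(O_i)=\sum_{S\text{ in }O_i}\nu_S\,\tau(S,S).$$
Let $N_{g,\pi}$ be the number of live anchors with pattern $\pi$ in one cluster of $g$. It can be computed from the numbers $n_{g,P}$.

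In each round we solve a linear program with the following variables:

- a distribution $x_{g,P}$ on $P$, whenever $n_{g,P}>0$;
- a distribution $\mu_{g,\pi}$ on $P_1\times\dots\times P_m$, whenever $\pi=(P_1,\dots,P_m)$ and $N_{g,\pi}>0$;
- a number $y_{j,u}\ge0$, whenever $u$ is far for class $j$.

We require that the $a$th marginal of $\mu_{g,\pi}$ be $x_{g,P_a}$, and that
$$\sum_{g,P}q_gn_{g,P}\,x_{g,P}(u)+\sum_jy_{j,u}\le1\quad\text{for every point or dummy }u,\tag{2}$$
$$\sum_{j,u}2(c_j-1)r(u)\,y_{j,u}\ge\lambda.\tag{3}$$
We maximize
$$\sum_j\nu_j\sum_{g\text{ of class }j}q_g\sum_\pi N_{g,\pi}\,\mathbb E_{T\sim\mu_{g,\pi}}\tau(T,T).$$

Next we draw one sequence $T_{g,\pi}$ from each $\mu_{g,\pi}$. The *probes* of $g$ are the distributions $x_{g,P}$ and all the points of the sequences $T_{g,\pi}$. Distances involving distributions are expected distances between independent samples.

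Divide $[0,D_j]$ into $1/\delta$ equal intervals. Refine the cells of $g$ so that two points stay together only if their distances to each probe of $g$ lie in the same interval. We then guess the new description, after the following *trimming*, which keeps the number of guesses small.

Suppose that class $j$ has $G$ groups, each with at most $K$ refined cells. In every cluster and refined cell, discard the fewest live points that make their number a multiple of $\lceil\delta c_j/(LK)\rceil$. Split each group according to the resulting vectors of counts, with each new group inheriting the refined cells. There are at most $G'=G(LK/\delta+1)^K$ possible new groups. From each of them, discard the fewest whole clusters that make their number a multiple of $\lceil\delta q_j/(LG')\rceil$. The discarded points and clusters are chosen by a fixed rule, and empty groups are removed.

We reject a guess if it gives the children of $g$ more than $q_g$ clusters, or gives one of those clusters more than $n_{g,P}$ points of an old cell $P$. We also abandon a branch of the search if its linear program is infeasible.

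After round $L$, each final pair $(g,P)$ with $n_{g,P}>0$ has one ancestor pair in every round. Let $\bar x_{g,P}$ be the average of the $L$ distributions computed for these ancestors. Let $\bar y$ be the average of the $L$ vectors $y$. The descendants of a pair together account for no more points than the pair itself. Therefore $\bar x$ and $\bar y$ satisfy (2), with the final counts, and (3).

> ***Probe***
>
> **input** A reduced instance, and the constants $m,M,\varepsilon$.
>
> **returns** Disjoint clusters of the given sizes.
>
> **begin**
>
> Compute $z$, $\gamma$ and the sets $X_j$. Guess $\lambda$.
>
> Give each class one group with one cell.
>
> **for** $t=1,\dots,L$
>
> &emsp;Solve the linear program and draw the sequences $T_{g,\pi}$.
>
> &emsp;Refine the cells of each group by its probes.
>
> &emsp;Guess the groups that result from trimming.
>
> Compute the averages $\bar x$ and $\bar y$.
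>
> Round them as in Lemma 7.
>
> **return** the best solution over all guesses.
>
> **end** *Probe*

Fig. 1. Algorithm *Probe*.

Fresh random choices are made at every node of the search. The analysis follows the branch on which all guesses are correct.

**Lemma 3.** *The number of branches is polynomial in $n$. Each class has at most $B$ pairs $(g,P)$, where $B$ depends only on $m,M,\varepsilon$. At most $2\delta n_j$ points of class $j$ are ever discarded.*

**Proof.** A group with $K$ cells has at most $K+mK^m$ probes. By induction over the rounds, the numbers of cells and groups in a class are bounded by constants. The size of each possible new group takes at most $LG'/\delta+1$ values. There are thus a constant number of guesses per class and round, and there are $O(\varepsilon^{-1}\log n)$ classes. Each of the two trimming steps discards at most $\delta n_j/L$ points in a round. □

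We set $n_0=B/\delta^2$.

**Lemma 4.** *In every round $t$ the linear program is feasible, and its value $Z_t$ satisfies*
$$Z_t\ge\sum_iW(O_i)-2m\delta\Lambda.$$

**Proof.** Let $x_{g,P}$ be uniform on the $q_gn_{g,P}$ live points that the clusters of $g$ have in $P$. Let $\mu_{g,\pi}$ be uniform on their live anchors with pattern $\pi$. All clusters of $g$ have the same counts, so the marginals are as required. Set $y_{j,u}=1$ if the optimal solution uses the far point $u$ in class $j$, and $y_{j,u}=0$ otherwise. Then (2) and (3) hold.

The objective value is the sum of $\nu_S\tau(S,S)$ over the live anchors. A discarded point of class $j$ lies in anchors of total weight $m(c_j-1)$, each with $\tau(S,S)\le D_j$. Now apply Lemma 3. □

For an anchor $S$ that is live at the start of round $t$, let $T_S^t$ be the sequence drawn for its group and pattern. Put $\omega_t=2(L-t)/L^2$, so that $\omega_t\le2/L$ and $\sum_t\omega_t=1-1/L$. The next lemma is the only place where the absence of obstructions is used directly.

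**Lemma 5.** *Suppose that $d$ has no $(m,M,b)$-obstruction, where $b\ge1$. For every anchor $S$ of class $j$,*
$$\sum_{t:\,S\text{ live}}\omega_t\Big(\frac1b\,\tau(T_S^t,T_S^t)-\tau(T_S^t,S)\Big)\le3\delta D_j.$$

**Proof.** Write $T^t=T_S^t$. Call round $t$ *bad* if the expression in parentheses exceeds $2\delta D_j$. Suppose that there are at least $M/\delta$ bad rounds. Then $M$ of them have their values $\tau(T^t,T^t)$ in one interval of length $\delta D_j$. Let $v$ be the smallest of these $M$ values.

Consider two of these rounds, $t<t'$. For each position $a$, the points $T^{t'}_a$ and $S_a$ lie in the same cell in round $t'$. Every point of $T^t$ was a probe in round $t$. Hence
$$\tau(T^t,T^{t'})\le\tau(T^t,S)+\delta D_j<\frac1b\,\tau(T^t,T^t)-\delta D_j\le\frac vb.$$
After the dummies are replaced by $z$, these $M$ sequences form an obstruction, a contradiction.

The bad rounds therefore contribute at most $(M/\delta)(2/L)D_j=\delta D_j$. The other rounds contribute at most $2\delta D_j$. □

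For a point $o$ that is live in round $t$, let $x_o^t$ be the distribution computed for its group and cell. Define $\bar x_o$ similarly for a point that is live at the end. Let $\Phi$ be the sum of $d(\bar x_o,\bar x_{o'})$ over the ordered pairs of distinct points that lie in a common cluster $O_i$ and are live at the end.

**Lemma 6.** *Under the hypothesis of Lemma 5,*
$$\mathbb E\Phi\ge\frac1b\sum_iW(O_i)-7\gamma\Lambda.$$

**Proof.** Consider a pair $(o,o')$ counted in $\Phi$, and let $t<t'$. The distribution $x_o^t$ was a probe in round $t$, and $x_{o'}^{t'}$ is supported on the cell of $o'$ in round $t'$. Thus
$$d(x_o^t,x_{o'}^{t'})\ge d(x_o^t,o')-\delta D_j.$$
Let $A_t$ be the sum of $d(x_o^t,o')$ over the ordered pairs of distinct points in a common cluster that are live in round $t$. Expand the averages in $\Phi$, omit the terms with $t=t'$, and use the symmetry between $o$ and $o'$. This gives
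$$\Phi\ge\sum_t\omega_tA_t-5\delta\Lambda.\tag{4}$$
Here $\delta\Lambda$ comes from the preceding inequality. The remaining $4\delta\Lambda$ accounts for pairs containing a point that is later discarded, of which class $j$ has at most $4\delta n_jc_j$.

Condition on everything before the draws of round $t$. By the marginal constraints, the $a$th point of $T_S^t$ has distribution $x_{S_a}^t$. The live anchors with two given points in two given positions have total weight at most 1. Consequently, summing over the live anchors,
$$\mathbb E\sum_S\nu_S\,\tau(T_S^t,S)\le A_t.$$
By the definition of the objective,
$$\mathbb E\sum_S\nu_S\,\tau(T_S^t,T_S^t)=Z_t.$$
Multiply the inequality of Lemma 5 by $\nu_S$, sum over all anchors, and take expectations. We obtain
$$\sum_t\omega_t\,\mathbb EA_t\ge\frac1b\sum_t\omega_t\,\mathbb EZ_t-3\delta\Lambda.$$
Combine this with (4) and Lemma 4. Since $\sum_iW(O_i)\le\Lambda$ and $1/L\le\delta$, the total error is at most $(9+2m)\delta\Lambda\le7\gamma\Lambda$. □

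**Lemma 7.** *From $\bar x$ and $\bar y$ one can construct, in polynomial time, a random feasible solution of expected value at least $\Phi+(1-\gamma)\lambda-10\gamma\Lambda$.*

**Proof.** Assign $q_g$ empty clusters of the appropriate class to each final group $g$. In each of them reserve $n_{g,P}$ slots for the cell $P$. These $\sigma_{g,P}=q_gn_{g,P}$ slots form a *block*.

Independently, each point or dummy $u$ chooses the block $(g,P)$ with probability $\sigma_{g,P}\bar x_{g,P}(u)$, chooses class $j$ as a far point with probability $\bar y_{j,u}$, or chooses nothing. This is possible by (2). Delete the excess points of each overfull block, and put the remaining points of every block in random distinct slots of that block.

Two points in different blocks of $g$ share a cluster with probability $1/q_g$. Two points in the block $(g,P)$ do so with probability at least $(n_{g,P}-1)/\sigma_{g,P}$. Weight the distances between the choosing points by these coefficients. Before the deletions, the weighted sum has expectation exactly $\Phi$, because distinct points choose independently and $d(u,u)=0$.

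Let $Y_g$ be the number of points that choose a block of $g$. One deletion reduces the weighted sum by at most $2D_jY_g/q_g$. The excess of a block has second moment at most $\sigma_{g,P}$, and $\mathbb EY_g^2\le2(q_gc_j)^2$. By the Cauchy–Schwarz inequality, the expected loss in class $j$ is at most
$$3c_jD_j\sum_{g,P}\sqrt{\sigma_{g,P}}\le3c_jD_j\sqrt{Bn_j}\le3\delta c_jn_jD_j.$$

Now remove the dummies. Put the far points that chose class $j$ in slots of this class, evicting other points if necessary. Fill all empty slots with unused points. Finally, in each class, move all the points that are far for it to random distinct slots of the class, and put the displaced points in the vacated slots.

In class $j$ these operations remove or move at most $3\gamma n_j$ of the points placed through blocks. Each costs at most $2c_jD_j$, for a total of at most $6\gamma\Lambda$.

Consider a far point $u$ in class $j$. Each other slot of its cluster holds another far point with probability at most $\gamma$. Otherwise it holds a point at distance at least $r(u)-D_j/2$ from $u$. By (3), pairs with exactly one far point contribute at least $(1-\gamma)\lambda-\gamma\Lambda$ in expectation. These pairs have not been counted before, and the lemma follows. □

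**Theorem 1.** *Fix integers $m,M\ge2$ and $\varepsilon>0$. There is a randomized polynomial-time algorithm with the following guarantee. If $k\ge m$ and the metric has no $(m,M,b)$-obstruction, where $b\ge1$, then the expected value of its solution is at least $(\frac1b-\varepsilon)opt$.*

**Proof.** Each linear program has $n^{O(m)}$ variables and constraints, so the running time is polynomial by Lemma 3. By Lemmas 6 and 7, the expected value on the reduced instance is at least
$$\frac1b\sum_iW(O_i)+(1-\gamma)\lambda-17\gamma\Lambda.$$
We have $\lambda\ge\lambda^*-\varepsilon\,opt$ and $\gamma\lambda\le2\varepsilon U\le32\varepsilon\,opt$. By (1) and Lemma 2, the value is at least $(\frac1b-50\varepsilon)opt$. The initial reductions cost at most a further $3\varepsilon$. Rescaling $\varepsilon$ completes the proof. □

## 3. Special metrics

For $m\ge3$, every metric satisfies
$$\tau(S,S)\le2\tau(S,T).\tag{5}$$
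To see this, sum $d(S_a,S_{a'})\le d(S_a,T_e)+d(T_e,S_{a'})$ over distinct $a,a',e$. Thus Theorem 1 recovers the asymptotic ratio $\frac12$ of [12].

**Theorem 2.** *For every fixed $h$, the problem with arbitrary cluster sizes has a randomized polynomial-time approximation scheme on subspaces of shortest-path metrics of edge-weighted $K_h$-minor-free graphs, and on metrics of doubling dimension at most $h$.*

**Proof.** Both families have bounded scatter dimension, by [3] and [1] respectively. This means the following. For every $\eta>0$ there is a bound, depending only on $h$ and $\eta$, on the length of any sequence of pairs $(u_i,v_i)$ that satisfies, for some $\rho>0$,
$$d(u_i,v_i)>(1+\eta)\rho\ \text{ for all }i,\qquad d(u_i,v_j)\le\rho\ \text{ for all }j<i.$$

Consider a $(2,M,1+2\eta)$-obstruction $T^i=(u_i,v_i)$, and put $\rho=\min_id(u_i,v_i)/(1+2\eta)$. For every $j<i$, at least one of $d(u_i,v_j)$ and $d(v_i,u_j)$ is at most $\rho$. If $M$ is large, Ramsey's theorem gives a long subsequence on which the same alternative always holds. Possibly after exchanging the names $u$ and $v$, it violates the bound.

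Hence some constant $M$ admits no such obstruction. Apply Theorem 1 with $m=2$ and small $\eta$. □

A metric is of *negative type* if $\sum_{u,v}\xi_u\xi_vd(u,v)\le0$ whenever $\sum_u\xi_u=0$. Equivalently, $d(u,v)=\|\varphi(u)-\varphi(v)\|_2^2$ for some map $\varphi$ into a Euclidean space. All $\ell_\alpha$ metrics with $1\le\alpha\le2$ are of negative type; see [7].

**Theorem 3.** *For every fixed $\varepsilon>0$, metrics of negative type admit a randomized polynomial-time $(1-\frac1k-\varepsilon)$-approximation.*

**Proof.** Given $T^1,\dots,T^M\in V^m$, write $\varphi(T_a^i)=f_a+e_{i,a}$ with $\sum_ie_{i,a}=0$. Let $F$ be the average of $\|f_a-f_{a'}\|^2$ over $a\ne a'$, and let $E$ be the average of $\|e_{i,a}\|^2$.

The average of $\tau(T^i,T^j)$ over all $i,j$ is $F+2E$. Since
$$\sum_{a,a'}\|e_{i,a}-e_{i,a'}\|^2\le2m\sum_a\|e_{i,a}\|^2,$$
the average $I$ of $\tau(T^i,T^i)$ is at most $F+2Em/(m-1)$. Therefore
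$$I\le\frac m{m-1}\Big(\frac IM+\max_{i\ne j}\tau(T^i,T^j)\Big).$$
For $M>2$ there is thus no $(m,M,b)$-obstruction with $\frac1b=(1-\frac1m)(1-\frac2M)$. Apply Theorem 1 with $m=\min\{k,\lceil1/\varepsilon\rceil\}$ and $M=\lceil2/\varepsilon\rceil$, and rescale $\varepsilon$. □

Irrational distances cause no difficulty. Replacing $d$ by a rational metric between $d$ and $(1+\eta)d$ changes both $b$ and the objective by a factor of at most $1+\eta$.

## 4. Hardness

For a class $\mathcal M$ of finite metrics, let $\theta(\mathcal M)$ be the infimum of those $b\ge1$ for which, for some $m,M\ge2$, no member has an $(m,M,b)$-obstruction. By (5), $1\le\theta\le2$. For every $\varepsilon>0$, Theorem 1 gives the ratio $1/\theta-\varepsilon$ on $\mathcal M$ once $k$ is sufficiently large.

Call $\mathcal M$ *additive* if it has the following two properties.

- It contains the nonnegative linear combinations of its metrics on any given set.
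- If $(V,d)\in\mathcal M$ and $f:V'\to V$ is any map from a finite set, then it contains the metric $d(f(u),f(v))$ on $V'$.

For example, suppose that objects have any number of attributes, that each attribute is compared by a fixed metric, and that the results are added with nonnegative weights. The resulting metrics form an additive class.

For a partition of a finite set, its *$b$-metric* puts distinct points at distance $b$ if they are in the same part, and at distance 1 otherwise.

**Lemma 8.** *Let $\mathcal M$ be additive. If $1<b<\theta(\mathcal M)$, then $\mathcal M$ contains the $b$-metric of every partition. Moreover, $\theta(\mathcal M)=1$ if and only if all members of $\mathcal M$ are of negative type.*

**Proof.** Given a partition, take an $(m,M,b)$-obstruction in a member of $\mathcal M$, with $m,M\ge3$ and both at least the number of points. Choose independent random injections $\iota$ from the parts to $\{1,\dots,M\}$ and $a$ from the points to $\{1,\dots,m\}$. Map a point $u$ of part $Q$ to $T^{\iota(Q)}_{a(u)}$.

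The expected metric belongs to $\mathcal M$. It has one value $I$ inside the parts and one value $C$ between them. We have $I>bC$, and $C>0$ by (5). The same construction for the partition into singletons gives a uniform metric. Adding a suitable multiple of it and scaling gives the $b$-metric.

If all members are of negative type, the proof of Theorem 3 shows that $\theta=1$. Otherwise, some member carries distributions $x,x'$ with
$$I:=\tfrac12\big(d(x,x)+d(x',x')\big)>d(x,x').$$
Let each part choose $x$ or $x'$ by an independent fair coin, and map its points to independent samples from the chosen distribution. The expected distance is $I$ inside the parts and $\frac12(I+d(x,x'))<I$ between them. The ratio of these values does not depend on the partition. Taking $M$ parts of $m$ points, for arbitrary $m$ and $M$, shows that $\theta>1$. □

**Lemma 9.** *There is a constant $\eta_0>0$ for which it is NP-hard to distinguish the following cases, for a graph of maximum degree 6 on $3p$ vertices: the vertices can be partitioned into triangles, or every partition into triples has at most $(3-\eta_0)p$ edges inside the triples.*

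**Proof.** Consider 3-dimensional matching with $3q$ elements, each in at most three triples. Petrank [15] proved that, for some $\eta>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has at most $(1-\eta)q$ triples.

Apply the local replacement of [11]. For each of the $t\le3q$ triples, create a new triangle with one corner for each of its elements. For each corner, add two adjacent new vertices, and join both to the corner and to its element. The graph has maximum degree 6, and $p=q+3t\le10q$.

Every triangle lies within one gadget. The nine new vertices of a gadget can be covered by three triangles. A gadget holds four disjoint triangles exactly when it also uses its three elements. The largest triangle packing thus has size $3t$ plus the size of a largest matching. In the negative case, at least $\eta p/10$ triples of any partition are not triangles. □

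**Theorem 4.** *There is an absolute constant $\kappa>0$ with the following property. For every additive class $\mathcal M$ with $\theta=\theta(\mathcal M)>1$, and every $k_0$, it is NP-hard to approximate the problem on $\mathcal M$ within $1-\kappa(1-1/\theta)$. This holds even when the clusters cover $V$ and have a common size of at least $k_0$.*

**Proof.** Take a graph from Lemma 9, with adjacency matrix $A$. Replace each vertex by $N=k_0$ copies, and ask for $p$ clusters of size $3N$. Let the distance be $\beta_2$ between copies of one vertex, $\beta_1$ between copies of adjacent vertices, and $\beta_0$ otherwise. Suppose that
$$\beta_2-\beta_0\ge6(\beta_1-\beta_0)>0.\tag{6}$$

Let $x_{iv}$ be the number of copies of $v$ in cluster $i$. Up to an additive constant, the objective is
$$\sum_ix_i^{\mathsf T}\big((\beta_1-\beta_0)A+(\beta_2-\beta_0)\,\mathrm{Id}\big)x_i.$$
The eigenvalues of $A$ are at least $-6$, so (6) makes this function convex. Consider the transportation polytope given by $x\ge0$, $\sum_vx_{iv}=3N$ and $\sum_ix_{iv}=N$. The maximum over it is attained at a vertex, and every vertex is $N$ times the incidence matrix of a partition into triples.

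The optima in the two cases of Lemma 9 therefore differ by at least $2N^2(\beta_1-\beta_0)\eta_0p$. Both are at most $9N^2p\beta_2$, so the relative gap is at least
$$\frac{2\eta_0(\beta_1-\beta_0)}{9\beta_2}.\tag{7}$$

It remains to realize such distances in $\mathcal M$. Choose a rational $b\in(1,\theta)$ with $1-1/b>\frac12(1-1/\theta)$. By Vizing's theorem, we can split the edges into seven matchings in polynomial time. Each matching defines a partition of the copies, with one part for each of its edges and one for each unmatched vertex.

By Lemma 8, the sum of the seven $b$-metrics belongs to $\mathcal M$. It has $\beta_0=7$, $\beta_1=6+b$ and $\beta_2=7b$. Thus (6) holds, and (7) proves the theorem with $\kappa=\eta_0/63$. □

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\mathcal M$ be additive. Let $\rho^*$ be the supremum of the ratios attainable on $\mathcal M$ in randomized polynomial time for all sufficiently large $k$. Then*
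$$\kappa\Big(1-\frac1{\theta(\mathcal M)}\Big)\le1-\rho^*\le1-\frac1{\theta(\mathcal M)}.$$
*In particular, $\rho^*=1$ if and only if all members of $\mathcal M$ are of negative type.*

**Proof.** Combine Theorems 1 and 4 with Lemma 8. □

**Corollary 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $1\le\alpha\le\infty$. For points in $\ell_\alpha$ of unbounded dimension, every constant ratio below 1 is attainable in randomized polynomial time for sufficiently large $k$ if and only if $\alpha\le2$.*

**Proof.** Theorem 3 covers $\alpha\le2$. Theorem 4 covers $\alpha=\infty$, since every finite metric embeds isometrically in $\ell_\infty$.

For $2<\alpha<\infty$ we use sign vectors with disjoint supports; compare [14]. Give the points in the proof of Theorem 4 distinct rows of a Hadamard matrix, of order $R$ less than twice their number. For a partition, allocate $R$ coordinates to each part. Each point has its row in the coordinates of its own part, and zeros elsewhere. The $\alpha$th power of the distance is $2^{\alpha-1}R$ inside a part and $2R$ between parts.

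Concatenate these embeddings for $J$ partitions: the seven used above, and $J-7$ copies of the partition with one part for each vertex. Then
$$\frac{\beta_2}{\beta_0}=2^{1-2/\alpha}>1,\qquad \frac{\beta_1}{\beta_0}=\Big(1+\frac{2^{\alpha-2}-1}{J}\Big)^{1/\alpha}>1.$$
For a sufficiently large constant $J$, condition (6) holds, and (7) is a positive constant independent of $N$. □

Finally, under a stronger assumption, the ratio $1/\theta$ cannot be improved as a function of $\theta$ alone. For rational $1<b\le2$, consider the metrics whose distances between distinct points lie in $[1,b]$. They include all $b$-metrics. They are also within a factor $b$ of the uniform metric, which is of negative type. Hence this class has $\theta=b$.

Suppose that 3SAT on $n$ variables has no $O(2^{n^{1-\eta}})$-time algorithm for any $\eta>0$. Manurangsi [13] showed that no polynomial-time algorithm can then distinguish graphs with a $k$-clique from graphs whose $k$-vertex subgraphs all have density $o(1)$. Giving edges length $b$ and nonedges length 1 rules out the ratio $1/b+\varepsilon$, even for $p=1$. The same holds for randomized algorithms under the randomized form of the assumption.
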